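\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\LL}{\mathsf L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\thv}{{\theta_\star}}
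\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Identifiability from the likelihood equations]{Identifiability of vector ARMA and linear observation-driven models from the Gaussian likelihood equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Left coprimeness of two matrix polynomials is the known criterion for a linear observation-driven model to be identified by the law of its observations. We ask whether the parameter is also identified by what is computed in practice, a local maximum or a stationary point of a likelihood. For a well-specified vector ARMA model with unrestricted coefficients, of any dimension and any orders, we prove that every local maximum of the limiting Gaussian likelihood in the invertibility region is global, and so is every left coprime stationary point. \AA str\"om and S\"oderstr\"om showed in 1974 that in dimension one all stationary points are global maxima. We show that this fails for mixed models in every higher dimension. The positive results extend to the Gaussian prediction criterion of square integrable observation-driven models with a linear conditional mean, such as multivariate integer-valued GARCH models, provided that the observation has at least as many lags as the hidden variable. This order condition cannot be dropped. Under misspecification, every local maximum is left coprime and, for data with a bounded spectral density, we bound its residual autocorrelations by Hankel singular values of the data.
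\end{abstract}

\subjclass[2020]{Primary: 62M10; Secondary: 62F12, 93E12.}
\keywords{identifiability, observation-driven models, vector ARMA models, local maxima, time series of counts}

\maketitle

\section{Introduction}

In an observation-driven model \cite{cox}, the law of the next observation depends on a hidden variable that is computed recursively from the past. Linear recursions give the ARMA, GARCH and integer-valued GARCH models and their vector versions. Douc, Roueff and Sim \cite{drs} proved that these models share one identifiability criterion: the two matrix polynomials of the recursion must be left coprime. For vector ARMA models this is the condition of Hannan \cite{hannan69}.

Identifiability serves to prove that a \emph{global} maximizer of the likelihood is consistent, see \cite{drs16}. But the likelihood is not concave, and a numerical routine returns a local maximizer or a solution of the likelihood equations. A stronger question therefore matters. Can a wrong parameter be a local maximizer of the limiting likelihood, or solve the limiting likelihood equations? For the Gaussian likelihood of a well-specified scalar ARMA model, \AA str\"om and S\"oderstr\"om \cite{as} proved that it cannot. Stoica and S\"oderstr\"om \cite{ss} obtained the same answer for pure vector moving averages, and pure vector autoregressions are linear regressions. To our knowledge the question has remained open for mixed vector models of general orders. The scalar proof counts the zeros and poles of a rational function. This breaks down for matrices, since a nonzero rational matrix can be singular everywhere.

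We answer the question for all dimensions and all orders. Consider a well-specified vector ARMA model whose coefficients range freely over the invertibility region. Every local maximizer of its limiting Gaussian likelihood is a global one, and so is every left coprime stationary point (Theorem~\ref{thm:main}). Thus a solution of the limiting equations is either correct or non-identifiable. The second alternative does occur: for mixed models of any given orders, the conclusion of \cite{as} holds if and only if the dimension is one (Theorem~\ref{thm:dim}). When the moving average order is one, the false stationary points are strict saddles.

The proofs use only second moments. They therefore apply to the models of \cite{drs} that are square integrable and have a linear conditional mean, whatever the observation kernel, provided that the number $q$ of lags of the observation is at least the number $p$ of lags of the hidden variable. For these models, the identifiability condition of \cite{drs} is necessary and sufficient for the Gaussian prediction criterion to have a single local optimum (Theorem~\ref{thm:odm}). The restriction $q\ge p$ cannot be removed (Proposition~\ref{prop:order}). We also treat misspecified models, which are left aside in \cite{drs}. There every local maximizer is coprime, and an explicit inequality replaces the exact statement (Theorem~\ref{thm:mis}). All the results concern the Gaussian criterion with a constant covariance matrix. We make no claim about the Poisson likelihood or the usual GARCH quasi-likelihood.

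Besides \cite{as,ss}, the closest work comes from control and approximation theory. For a state-space filter whose matrices all vary freely, the first order conditions at a minimal filter of full order reduce to the Kalman equations, as shown by Bernstein and Hyland \cite{bh}. There are analogous results for rational approximation in $H^2$ \cite{bo} and for linear quadratic Gaussian control \cite{tzl}, and a regularized search over filters is shown to converge in \cite{umen}. When $p=q$, our statement on coprime stationary points is a discrete-time counterpart of these results, and we claim little novelty for that case. Unequal orders constrain the state-space matrices. We handle all orders at once by counting dimensions in the linear span of the observations. For non-coprime points we develop the classical device of moving a common factor, see \cite{sod}.

Section~\ref{sec:prelim} sets up the notation and Section~\ref{sec:examples} lists the models that are covered. The general results are stated in Section~\ref{sec:main} and are applied to observation-driven models and to estimators in Section~\ref{sec:appli}. The longer proofs are gathered in Section~\ref{sec:proofs}.

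\section{Preliminaries}\label{sec:prelim}

\subsection{Formal definitions}

Fix positive integers $p,q$ and $d\le m$, and a matrix $T\in\R^{d\times m}$ of rank $d$. Let $(U_k)_{k\in\Z}$ be a centered, weakly stationary process in $\R^m$. The aim is to predict $TU_k$ from the past of $U$. The reader may keep in mind the case $m=d$, $T=I$.

The span of some random vectors means the subspace of $L^2$ spanned by their entries, and a vector is orthogonal to a subspace if its entries are. Let $H_k$ be the closed span of $\{U_j:j<k\}$, and let $\Pi_k$ be the orthogonal projection onto $H_k$. The following assumption is in force throughout.
\begin{enumerate}[label=(A-\arabic*),series=hypA]
\item\label{A1} The innovation $U_0-\Pi_0U_0$ has a nonsingular covariance matrix.
\end{enumerate}

A parameter is a matrix $\theta=[A_1\cdots A_p\ C_1\cdots C_q]\in\R^{d\times K}$, where $A_i\in\R^{d\times d}$, $C_j\in\R^{d\times m}$ and $K=dp+mq$. Put
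\[
\bA(z)=I-\sum_{i=1}^pA_iz^i,\qquad \bC(z)=T+\sum_{j=1}^qC_jz^j,\qquad W=\bA^{-1}\bC .
\]
The parameter space $\Theta$ is the open set on which $\det\bA(z)\ne0$ for $|z|\le1$. Let $\LL$ denote the lag operator. For $\theta\in\Theta$, the \emph{residual} $\eps_k=W(\LL)U_k$ is the only $L^2$-bounded solution of
\begin{equation}\label{eq:rec}
\eps_k=TU_k+\theta R_k,\qquad R_k=(\eps_{k-1},\dots,\eps_{k-p},U_{k-1},\dots,U_{k-q})\in\R^K .
\end{equation}
We write $\eps^\theta$ and $R^\theta$ when the parameter needs to be shown. Set
\[
\Sigma(\theta)=\Cov(\eps_0),\qquad \ell(\theta)=\log\det\Sigma(\theta).
\]
Up to a constant, $-\ell/2$ is the limiting Gaussian log-likelihood, maximized over the noise covariance matrix. So maximizers of the likelihood are minimizers of $\ell$. The Taylor coefficients of $W$ and their derivatives in $\theta$ decay geometrically, locally uniformly on $\Theta$, so that $\Sigma$ is smooth. Since $\eps_0-\Pi_0\eps_0=T(U_0-\Pi_0U_0)$, we have
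\begin{equation}\label{eq:pyth}
\Sigma(\theta)=\Sigma_\star+\Cov(\Pi_0\eps_0),\qquad \Sigma_\star=\Cov\big(T(U_0-\Pi_0U_0)\big),
\end{equation}
and $\Sigma_\star$ is positive definite. Hence $\ell$ is smooth too.

\begin{definition}[Roots and exact parameters]
A parameter $\theta\in\Theta$ is a \emph{root} if $\nabla\ell(\theta)=0$. It is \emph{exact} if $\eps_0\perp H_0$, that is, if $TU_0-\eps_0$ is the best linear predictor of $TU_0$. The set of exact parameters is denoted by $\Theta_\star$.
\end{definition}

By \eqref{eq:pyth}, if $\Theta_\star$ is not empty, then it is the set of global minimizers of $\ell$.

\subsection{Coprime parameters and the score}

\begin{definition}[Coprime parameters]
Let $P(z)=z^p\bA(1/z)$ and $Q(z)=z^q\bC(1/z)$. We call $\theta$ \emph{coprime} if $P$ and $Q$ are left coprime, that is, if $[P(z)\ Q(z)]$ has rank $d$ for every $z\in\CC$.
\end{definition}

For a given $\theta\in\Theta$, define
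\[
\cS_k=\spn(R_k),\qquad \cN=\{v\in\R^K:v^\top R_0=0\text{ a.s.}\},\qquad \kappa=\dim\cN .
\]
Thus $\cS_k\subset H_k$ and $\dim\cS_k=K-\kappa$. The next lemma is a form of the Popov--Belevitch--Hautus test. It is proved in Section~\ref{sec:pf-coprime}.

\begin{lemma}\label{lem:coprime}
A parameter $\theta\in\Theta$ is coprime if and only if $\kappa=0$.
\end{lemma}

Write $\bA(z)^{-1}=\sum_{j\ge0}\Psi_jz^j$ and $\Sigma=\Sigma(\theta)$. The \emph{adjoint process}
\[
\lambda_k=\sum_{j\ge0}\Psi_j^\top\Sigma^{-1}\eps_{k+j}
\]
satisfies
\begin{equation}\label{eq:adj}
\lambda_k-\sum_{i=1}^pA_i^\top\lambda_{k+i}=\Sigma^{-1}\eps_k .
\end{equation}
By \eqref{eq:rec}, the derivative of $\eps_0$ in a direction $\Delta\in\R^{d\times K}$ is $\bA^{-1}(\LL)\Delta R_0$. By stationarity, the derivative of $\ell$ in this direction is
\begin{equation}\label{eq:grad}
2\,\E\big[\eps_0^\top\Sigma^{-1}\bA^{-1}(\LL)\Delta R_0\big]=2\,\E[\lambda_0^\top\Delta R_0].
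\end{equation}
Therefore
\begin{equation}\label{eq:root}
\theta\text{ is a root}\iff\lambda_k\perp\cS_k\text{ for all }k .
\end{equation}
If $\lambda_0\perp H_0$, then $\lambda_i\perp H_i\supset H_0$ for all $i\ge0$. So \eqref{eq:adj} gives
\begin{equation}\label{eq:exact}
\lambda_0\perp H_0\ \Longrightarrow\ \theta\text{ is exact}.
\end{equation}
The problem is to pass from the finitely many relations \eqref{eq:root} to orthogonality to the whole past.

\subsection{The well-specified case}

We say that the model is well specified if the following holds.
\begin{enumerate}[resume*=hypA]
\item\label{A2} There is an exact parameter $\thv$. Moreover, either $m=d$, or $q\ge p$ and there are matrices $M,D_1,\dots,D_{q-p}$ such that
\begin{equation}\label{eq:cov}
\Pi_0U_0=MT\,\Pi_0U_0+\sum_{j=1}^{q-p}D_jU_{-j}.
\end{equation}
\end{enumerate}
If $m=d$, then \eqref{eq:cov} holds trivially with $M=T^{-1}$ and $D_j=0$. The orders $p,q$ may exceed the true ones.

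For $\zeta\in L^2$ and a process $Z$, write $Z^\zeta_t=\E[Z_t\zeta]$. Define a linear map $J$ on $H_0$ and an integer $\nu$ by
\[
J\zeta=(U^\zeta_t)_{t\ge p-q},\qquad \nu=K-mp=dp+m(q-p).
\]

\begin{lemma}\label{lem:rank}
Under \ref{A2}, $\rank J\le\nu$.
\end{lemma}
\begin{proof}
Let $\zeta\in H_0$ and $u=J\zeta$. The residuals $\eps_t^\thv$, $t\ge0$, are orthogonal to $\zeta$. So \eqref{eq:rec} gives
\begin{equation}\label{eq:u1}
Tu_t=-\sum_{j=1}^qC_j^\star u_{t-j},\qquad t\ge p .
\end{equation}
If $m=d$, then $u$ is determined by $u_{p-q},\dots,u_{p-1}$, that is, by $dq=\nu$ numbers. If $q\ge p$, then \eqref{eq:cov} also gives
\begin{equation}\label{eq:u2}
u_t=MTu_t+\sum_{j=1}^{q-p}D_ju_{t-j},\qquad t\ge0 .
\end{equation}
Any solution of \eqref{eq:u1} and \eqref{eq:u2} is determined by $u_{p-q},\dots,u_{-1}$ and $Tu_0,\dots,Tu_{p-1}$, again $\nu$ numbers.
\end{proof}

\section{Examples}\label{sec:examples}

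\subsection{Vector ARMA models}
Take $m=d$ and $T=I$. Let $U$ be a causal and invertible ARMA process, $\bC_\star(\LL)U_k=\bA_\star(\LL)e_k$, where $e$ is a white noise with a nonsingular covariance matrix. Then \ref{A1} and \ref{A2} hold. The noise need not be Gaussian or independent. To agree with the notation for observation-driven models, $p$ is here the \emph{moving average} order and $q$ is the \emph{autoregressive} order. No inequality between them is required.

\subsection{Observation-driven models with a linear mean}\label{sec:vlodm}
A vector linearly observation-driven model (VLODM) of order $(p,q)$, in the sense of \cite{drs}, is given by
\begin{equation}\label{eq:vlodm}
Y_k\mid\cF_k\sim G(X_k;\cdot),\qquad X_k=\omega+\sum_{i=1}^pA_iX_{k-i}+\sum_{j=1}^qB_jU_{k-j}.
\end{equation}
Here $X_k\in\R^d$, and $U_k\in\R^m$ is a known function of $Y_k$ and possibly of a covariate $V_k$. The $\sigma$-field $\cF_k$ is generated by $X_k$ and by all the variables with an index smaller than $k$. We consider the following conditions.
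\begin{enumerate}[label=(L-\arabic*)]
\item\label{L1} The process is stationary, $\E|U_0|^2<\infty$, and the true coefficients satisfy $\det\bA(z)\neq0$ for $|z|\le1$.
\item\label{L2} The matrix $\E[\Cov(U_0\mid\cF_0)]$ is nonsingular.
\item\label{L3} We have $q\ge p$ and $\E[TU_0\mid\cF_0]=X_0$. Moreover, $\E[U_0\mid\cF_0]$ is an affine function of $X_0$ and of $U_{-j}$, $1\le j\le q-p$.
\end{enumerate}
Under \ref{L1}, $X_0$ is an affine function of the past of $U$. After centering, \ref{L3} thus gives $\E[U_0\mid\cF_0]=\Pi_0U_0$. Hence \ref{A1} and \ref{A2} hold for the centered process, with $\eps=TU-X$ and
\begin{equation}\label{eq:change}
C_j=-B_j-A_jT\qquad(A_j=0\text{ for }j>p).
\end{equation}

Condition \ref{L3} holds with $T=I$, as soon as $q\ge p$, in the following cases.

\noindent\textbf{INGARCH.} Take $U_k=Y_k$ in the Poisson model of \cite{flo}, in its mixed Poisson extensions with mean $X_k$, or in multivariate versions such as that of \cite{cz}.

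\noindent\textbf{GARCH.} Take $U_k=Y_k^2$, or $U_k=\operatorname{vech}(Y_kY_k^\top)$ in the vector case. Then \ref{L1} requires a fourth moment. In the scalar case, $\ell$ is the limit of the Whittle criterion studied in \cite{gr}.

\subsection{Models with several inputs}
In the asymmetric power GARCH model of \cite{hz}, $Y_k=X_k^{1/\delta}\eta_k$. Suppose that $\delta$ is known and that $\E|\eta_0|^\delta=1$. For $q\ge p$, Condition \ref{L3} holds with $U_k=((Y_k^+)^\delta,(Y_k^-)^\delta)$ and $T=[1\ 1]$.

In the PARX model of \cite{parx}, take $U_k=(Y_k,f(V_k))$ and $T=[1\ 0\cdots0]$. Suppose that the conditional mean of $f(V_k)$ is affine in its last $r$ values. Then \ref{L3} holds if the fitted model contains $q\ge p+r$ lags of both the counts and the covariates.

The log-linear and threshold Poisson autoregressions treated in \cite{drs} do not satisfy \ref{L3} in general.

\section{Main results}\label{sec:main}

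\subsection{Well-specified setting}

The argument rests on two propositions, neither of which assumes \ref{A2}. The first one involves the space
\[
\cT=\cS_{p-1}\cap H_0 .
\]
Since $H_0$ has codimension $(p-1)m$ in $H_{p-1}$, we have
\begin{equation}\label{eq:dimT}
\dim\cT\ge K-\kappa-(p-1)m=\nu+m-\kappa .
\end{equation}

\begin{proposition}\label{prop:count}
If $\theta$ is a root and $\dim J(\cT)\le\nu-\kappa$, then $\theta$ is exact.
\end{proposition}

\begin{proposition}\label{prop:noncoprime}
A local minimizer of $\ell$ that is not coprime is exact.
\end{proposition}

They are proved in Sections~\ref{sec:pf-count} and~\ref{sec:pf-noncoprime}. Our main theorem follows.

\begin{theorem}\label{thm:main}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item\label{m1} Every coprime root is exact.
\item\label{m2} Every local minimizer of $\ell$ on $\Theta$ is exact, hence a global minimizer.
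\item\label{m3} If $p=1$, then the Hessian of $\ell$ has a negative eigenvalue at every root that is not exact.
\item\label{m4} The following are equivalent: $\thv$ is coprime; $\ell$ has exactly one local minimizer; $\ell$ has a coprime root. In that case $\thv$ is the only coprime root.
\end{enumerate}
\end{theorem}

\begin{proof}
At a coprime root, $\kappa=0$ by Lemma~\ref{lem:coprime} and $\dim J(\cT)\le\nu$ by Lemma~\ref{lem:rank}. So Proposition~\ref{prop:count} gives \ref{m1}. Since $\Theta$ is open, a local minimizer is a root, and \ref{m2} follows from \ref{m1} and Proposition~\ref{prop:noncoprime}. Assertion \ref{m3} is proved in Section~\ref{sec:pf-saddle}.

A parameter $\theta\in\Theta$ is exact if and only if $\eps^\theta=\eps^\thv$. By uniqueness in \eqref{eq:rec}, this holds if and only if $(\theta-\thv)R_0^\thv=0$. By Lemma~\ref{lem:coprime}, it follows that $\Theta_\star=\{\thv\}$ if and only if $\thv$ is coprime. Also, all exact parameters have the same vector $R_0$, so either all of them are coprime or none is. Together with \ref{m1} and \ref{m2}, this gives \ref{m4}.
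\end{proof}

The word ``coprime'' can be deleted from Assertion~\ref{m1} for scalar ARMA models, and for no other mixed ARMA model.

\begin{theorem}\label{thm:dim}
Let $m=d$ and $T=I$, and fix $p,q\ge1$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every process $U$ satisfying \ref{A1} and \ref{A2}, every root is exact.
\item $d=1$.
\end{enumerate}
\end{theorem}

The implication from (ii) to (i) is the theorem of \cite{as}. Both implications are proved in Section~\ref{sec:pf-dim}.

\begin{remark}
Three points delimit the scope of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\arabic*)]
\item The condition in \ref{m1} bears on the fitted parameter and not on the unknown true one. By Lemma~\ref{lem:coprime}, it says that the lagged residuals and observations are not collinear.
\item The coefficients vary freely in $\Theta$. Minimizers created by zero restrictions or by active sign constraints are not covered. Nor does the theorem prevent a descent method from leaving every compact subset of $\Theta$.
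\item For $p\ge2$, false roots are not local minimizers, but we do not claim that the Hessian detects this.
\end{enumerate}
\end{remark}

\subsection{Misspecified setting}

We now drop \ref{A2}. The minimizer of $\ell$ then need not be unique, even for scalar ARMA models \cite{kab}, and its uniqueness is usually assumed, as in \cite{bgkw}. Theorem~\ref{thm:main} nevertheless has a quantitative form.

Suppose that $J$ is a bounded operator from $H_0$ to $\ell^2$. This is the case if $U$ has a bounded spectral density. Let
\[
s_{j+1}=\inf\{\|J-J'\|:\rank J'\le j\},\qquad j\ge0 .
\]
For a purely nondeterministic process, these are the singular values of a block Hankel matrix of Wold coefficients. They do not depend on $\theta$. By Lemma~\ref{lem:rank}, $s_{\nu+1}=0$ in the well-specified case, so $s_{\nu+1}$ measures the misspecification. For $\theta\in\Theta$, put $\tilde\eps_k=\Sigma^{-1/2}\eps_k$, and define $\tilde R_k$ as $R_k$ with $\tilde\eps$ in place of $\eps$. Let
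\[
w=\max_{|z|=1}\|\Sigma^{-1/2}W(z)\|,
\]
and let $\sigma^2$ be the smallest eigenvalue of $\Cov(\tilde R_0)$. Thus $\sigma>0$ if and only if $\theta$ is coprime. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{theorem}\label{thm:mis}
Assume \ref{A1}.
\begin{enumerate}[label=(\roman*)]
\item If there is no exact parameter, then every local minimizer of $\ell$ is coprime.
\item If $\nu\ge0$ and $J$ is bounded, then every coprime root satisfies
\begin{equation}\label{eq:mis}
\Big(\sum_{j\ge1}\big\|\E[\tilde\eps_j\tilde\eps_0^\top]\big\|_F^2\Big)^{1/2}
\le\sqrt m\,w\,\Big(1+\frac{s_1\sqrt{1+w^2}}{\sigma}\Big)\,s_{\nu+1}.
\end{equation}
\end{enumerate}
\end{theorem}

Assertion (i) follows at once from Proposition~\ref{prop:noncoprime}. It parallels the fact that best rational approximants in $H^2$ have full degree, see \cite{bo}. Assertion (ii) is proved in Section~\ref{sec:pf-mis}. The condition $\nu\ge0$ is automatic if $m=d$ or $q\ge p$. The left-hand side of \eqref{eq:mis} is the square root of the population portmanteau statistic, summed over all lags. So a root with moderate $w$ and $1/\sigma$ has nearly white residuals whenever $s_{\nu+1}$ is small.

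\section{Applications}\label{sec:appli}

\subsection{Linearly observation-driven models}

Consider the model \eqref{eq:vlodm}. Let $\vartheta=(\omega,A_{1:p},B_{1:q})$ range over all coefficients such that $\det\bA(z)\ne0$ for $|z|\le1$. Let $X^\vartheta$ be the stationary solution of the corresponding recursion, driven by the observed process $U$, and put
\[
\mathcal L(\vartheta)=\log\det\E\big[(TU_0-X_0^\vartheta)(TU_0-X_0^\vartheta)^\top\big].
\]
Under the assumptions of \cite{drs}, the following condition is sufficient for identifiability, and it is necessary at interior points of the parameter set.
\begin{enumerate}[label=(C)]
\item\label{C} The polynomials $z^pI-\sum_{i=1}^pA_iz^{p-i}$ and $\sum_{j=1}^qB_jz^{q-j}$ are left coprime.
\end{enumerate}

\begin{theorem}\label{thm:odm}
Consider a VLODM with true parameter $\vartheta_\star$ satisfying \ref{L1}--\ref{L3}, so that in particular $q\ge p$. Then $X^\vartheta=X$ almost surely in each of the following cases:
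\begin{enumerate}[label=(\roman*)]
\item $\vartheta$ is a local minimizer of $\mathcal L$;
\item $\nabla\mathcal L(\vartheta)=0$ and $\vartheta$ satisfies \ref{C};
\item $p=1$, $\nabla\mathcal L(\vartheta)=0$ and $\nabla^2\mathcal L(\vartheta)$ is positive semidefinite.
\end{enumerate}
Moreover, $\vartheta_\star$ is the only local minimizer of $\mathcal L$ if and only if it satisfies \ref{C}.
\end{theorem}

\begin{proof}
Let $\mu=\E[TU_0-X_0^\vartheta]$ and define $\theta$ by \eqref{eq:change}. Since $q\ge p$ and $\bA(1)$ is invertible, $\vartheta\mapsto(\mu,\theta)$ is a diffeomorphism onto $\R^d\times\Theta$. With $\ell$ computed for the centered process,
\[
\mathcal L(\vartheta)=\ell(\theta)+\log\big(1+\mu^\top\Sigma(\theta)^{-1}\mu\big).
\]
So the stationary points of $\mathcal L$, its local minimizers, and its stationary points with a positive semidefinite Hessian are the pairs $(0,\theta)$ where $\theta$ has the same property for $\ell$. Finally $\sum_jB_jz^{q-j}=z^{q-p}P(z)T-Q(z)$, so \ref{C} holds if and only if $\theta$ is coprime. Theorem~\ref{thm:main} now applies.
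\end{proof}

For instance, the whole theorem applies to the bivariate INGARCH$(1,1)$ model of \cite{cz} under \ref{L1} and \ref{L2}. At the non-identifiable parameters exhibited for this model in \cite{drs}, no stationary point of $\mathcal L$ satisfies \ref{C}, by Theorem~\ref{thm:main}\ref{m4}.

A model with $p>q$ can be brought within the scope of Theorem~\ref{thm:odm} by fitting the order $(p,p)$. The extra lags may be needed even though their true coefficients vanish.

\begin{proposition}\label{prop:order}
Let $q=1$ and $p\ge2$. There is a scalar Gaussian model \eqref{eq:vlodm} of order $(p,1)$ with $\E[U_0\mid\cF_0]=X_0$, satisfying \ref{L1}, \ref{L2} and \ref{C}, for which $\mathcal L$ has a local minimizer that satisfies \ref{C} and is not global.
\end{proposition}

Thus, for $q=1$, the inequality $q\ge p$ is necessary as well as sufficient. We do not know whether it is necessary for every $q\ge2$. A related phenomenon is known for adaptive filters \cite{fn}. The proof is in Section~\ref{sec:pf-order}.

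\subsection{Estimators obtained by local optimization}

Given $n$ observations, subtract their sample mean and run the recursion \eqref{eq:rec} from zero initial values. Let $\Sigma_n(\theta)$ be the empirical second moment matrix of the $n$ residuals, and let $\ell_n=\log\det\Sigma_n$.

\begin{corollary}\label{cor:est}
Assume \ref{A1} and \ref{A2}, and let $U$ be strictly stationary and ergodic. Almost surely, the following holds for every compact set $\cK\subset\Theta$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\cK$ consists of coprime parameters and has $\thv$ in its interior. Then, for large $n$, the equation $\nabla\ell_n=0$ has exactly one solution in $\cK$. This solution minimizes $\ell_n$ over $\cK$ and converges to $\thv$.
\item Let $r>0$. If $\theta_n\in\cK$ minimizes $\ell_n$ among the points of $\Theta$ within distance $r$ of $\theta_n$, then the distance from $\theta_n$ to $\Theta_\star$ tends to $0$.
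\item If $p=1$, the same conclusion holds for every sequence of local minimizers $\theta_n\in\cK$ of $\ell_n$ on $\Theta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $W(z)=\sum_jW_jz^j$. Let $\hat U_k$ be the centered observations, with $\hat U_k=0$ for $k\le0$. Then
\[
\Sigma_n(\theta)=\sum_{j,l\ge0}W_j\,\gamma_n(j,l)\,W_l^\top,\qquad
\gamma_n(j,l)=\frac1n\sum_{k=1}^n\hat U_{k-j}\hat U_{k-l}^\top .
\]
By the ergodic theorem, almost surely, the matrices $\gamma_n(j,l)$ are bounded uniformly in $(n,j,l)$ and converge to $\E[U_{-j}U_{-l}^\top]$. By dominated convergence, $\ell_n$ and its first two derivatives converge to those of $\ell$, uniformly on compact sets.

In (ii), any limit point of $(\theta_n)$ is therefore a local minimizer of $\ell$. In (iii), it is a root with a positive semidefinite Hessian. In both cases it is exact by Theorem~\ref{thm:main}.

In (i), by \eqref{eq:pyth}, the second derivative of $\ell$ at $\thv$ in a direction $\Delta\ne0$ is $2\,\E|\Sigma_\star^{-1/2}\bA_\star^{-1}(\LL)\Delta R_0|^2$. This is positive by Lemma~\ref{lem:coprime}. So, for large $n$, $\ell_n$ is strictly convex on a small ball around $\thv$. On the rest of $\cK$, both $|\nabla\ell|$ and $\ell-\ell(\thv)$ are bounded away from zero by Theorem~\ref{thm:main}. The assertion follows.
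\end{proof}

\section{Postponed proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:coprime}}\label{sec:pf-coprime}

Write $v\in\CC^K$ as $(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$, following the blocks of $R_k$, and set $\alpha_{p+1}=0$ and $\beta_{q+1}=0$. Let $v^+$ be the vector with blocks $\alpha_{i+1}+A_i^\top\alpha_1$ and $\beta_{j+1}+C_j^\top\alpha_1$. By \eqref{eq:rec},
\begin{equation}\label{eq:shift}
v^\top R_{k+1}=(\beta_1+T^\top\alpha_1)^\top U_k+(v^+)^\top R_k .
\end{equation}
Let $\cN_\CC=\cN+\mathrm i\cN$. By \ref{A1},
\begin{equation}\label{eq:null}
v\in\cN_\CC\ \Longrightarrow\ \beta_1=-T^\top\alpha_1\text{ and }v^+\in\cN_\CC .
\end{equation}
If $\kappa>0$, then $\cN_\CC$ contains an eigenvector $v$ of the map $v\mapsto v^+$, with eigenvalue $z_0$, say. Its blocks satisfy
\begin{equation}\label{eq:eig}
\alpha_{i+1}=z_0\alpha_i-A_i^\top\alpha_1,\qquad
\beta_1=-T^\top\alpha_1,\qquad
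\beta_{j+1}=z_0\beta_j-C_j^\top\alpha_1 .
\end{equation}
These recursions determine $v$ from $\alpha_1$, so $\alpha_1\neq0$. They also give $\alpha_{p+1}^\top=\alpha_1^\top P(z_0)$ and $\beta_{q+1}^\top=-\alpha_1^\top Q(z_0)$. Hence $\alpha_1^\top[P(z_0)\ Q(z_0)]=0$, and $\theta$ is not coprime. Note that $|z_0|<1$, because $\det P(z_0)=0$ and $\theta\in\Theta$.

Conversely, suppose that $\alpha_1^\top[P(z_0)\ Q(z_0)]=0$ with $\alpha_1\ne0$, and define $v$ by \eqref{eq:eig}. Then \eqref{eq:shift} reads $v^\top R_{k+1}=z_0v^\top R_k$ with $|z_0|<1$. By stationarity $v^\top R_0=0$, so $\kappa>0$. \qed

\smallskip
For later use, put $a_v(z)=\sum_{i=1}^p\alpha_iz^i$. For the eigenvector above, \eqref{eq:eig} gives $z\alpha_1^\top\bA(z)=(1-z_0z)a_v(z)^\top$, that is,
\begin{equation}\label{eq:phi}
a_v(z)^\top\bA(z)^{-1}=\phi(z)\,\alpha_1^\top,\qquad \phi(z)=\frac z{1-z_0z}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:count}}\label{sec:pf-count}

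By \eqref{eq:rec},
\begin{equation}\label{eq:step}
\cS_{k+1}\subset\cS_k+\spn(U_k).
\end{equation}
So $\cS_t\subset\cS_s+\spn(U_s,\dots,U_{t-1})$ for $s\le t$. By \ref{A1}, no nontrivial linear combination of the entries of $U_s,\dots,U_{t-1}$ lies in $H_s$. Since $\cS_s\subset H_s$, we get
\begin{equation}\label{eq:nest}
\cS_t\cap H_s\subset\cS_s,\qquad s\le t .
\end{equation}
In particular $\cT\subset\cS_t$ for $0\le t<p$. At a root, \eqref{eq:root} therefore gives
\begin{equation}\label{eq:window}
\lambda^\zeta_t=0\qquad\text{for all }\zeta\in\cT\text{ and }0\le t<p .
\end{equation}
The next lemma shows that, on $\cT$, the correlation with future residuals is controlled by the correlation with the observations. It uses $\tilde\eps$ and $w$ as defined before Theorem~\ref{thm:mis}.

\begin{lemma}\label{lem:key}
Let $\theta$ be a root, and let $\zeta\in\cT$ be such that $J\zeta\in\ell^2$. Then
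\[
\sum_{t\ge0}|\tilde\eps_t^\zeta|^2\le w^2\,\|J\zeta\|^2 .
\]
\end{lemma}

\begin{proof}
Extend $u=J\zeta$ by zero for $t<p-q$, and let $y=W(\LL)u$. By Parseval's identity, $\sum_t|\Sigma^{-1/2}y_t|^2\le w^2\|J\zeta\|^2$. For $t\ge p$ we have
\[
\bA(\LL)y_t=\bC(\LL)u_t=\bC(\LL)U^\zeta_t=\bA(\LL)\eps_t^\zeta .
\]
Put $f_t=y_t-\eps_t^\zeta$ for $t\ge0$, and $f_t=0$ for $t<0$. Then $\bA(\LL)f_t=0$ for $t\ge p$, so $f_t$ decays geometrically. The sequence $\lambda^\zeta$ is bounded. By \eqref{eq:adj} and summation by parts,
\[
\sum_{t\ge0}f_t^\top\Sigma^{-1}\eps_t^\zeta
=\sum_{t\ge0}f_t^\top\Big(\lambda_t^\zeta-\sum_{i=1}^pA_i^\top\lambda_{t+i}^\zeta\Big)
=\sum_{t\ge0}\big(\bA(\LL)f_t\big)^\top\lambda_t^\zeta .
\]
In the last sum, the terms with $t<p$ vanish by \eqref{eq:window}, and the others vanish because $\bA(\LL)f_t=0$. Hence the decomposition $\Sigma^{-1/2}y=\tilde\eps^\zeta+\Sigma^{-1/2}f$ on $\{t\ge0\}$ is orthogonal in $\ell^2$, and the lemma follows.
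\end{proof}

We can now prove Proposition~\ref{prop:count}. Let $\cZ=\cT\cap\ker J$. By \eqref{eq:dimT} and the hypothesis, $\dim\cZ\ge m$. By definition, $\cZ\perp U_t$ for $t\ge p-q$. By Lemma~\ref{lem:key}, $\cZ\perp\eps_t$ for $t\ge0$. Now $\cS_p$ is spanned by $\eps_0,\dots,\eps_{p-1}$ and $U_{p-q},\dots,U_{p-1}$. Hence
\begin{equation}\label{eq:Z}
\cZ\perp\cS_p\qquad\text{and}\qquad\cZ\perp\lambda_t\ \text{ for all }t\ge0 .
\end{equation}
It follows that $\cS_p+\cZ$ has dimension at least $K-\kappa+m$. By \eqref{eq:step} and the inclusion $\cZ\subset\cS_{p-1}$, this space is contained in $\cS_{p-1}+\spn(U_{p-1})$, whose dimension is at most $K-\kappa+m$. The two spaces are therefore equal, and
\[
\cS_{p-1}\subset\cS_p+\cZ .
\]
By \eqref{eq:Z}, for every $t\ge0$, the relation $\lambda_t\perp\cS_p$ thus implies $\lambda_t\perp\cS_{p-1}$. By stationarity, the latter is the same as $\lambda_{t+1}\perp\cS_p$. Since $\lambda_p\perp\cS_p$ by \eqref{eq:root}, induction gives $\lambda_t\perp\cS_p$ for all $t\ge p$. As $\cS_p$ contains the entries of $U_{p-1}$, this means that $\lambda_0\perp U_{-j}$ for all $j\ge1$. By \eqref{eq:exact}, $\theta$ is exact. \qed

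\subsection{Proof of Proposition~\ref{prop:noncoprime}}\label{sec:pf-noncoprime}

We start with a lemma that also serves for Theorem~\ref{thm:main}\ref{m3}.

\begin{lemma}\label{lem:flat}
Let $\theta$ be a root that is not coprime, and let $\phi$ be as in \eqref{eq:phi}. If $\theta$ is a local minimizer of $\ell$, then
\begin{equation}\label{eq:flat}
\E\big[\lambda_0\,(\phi^j(\LL)R_0)^\top\big]=0
\end{equation}
for all $j\ge0$. If $\nabla^2\ell(\theta)$ is positive semidefinite, then \eqref{eq:flat} holds for $j=0,1$.
\end{lemma}

\begin{proof}
The case $j=0$ is \eqref{eq:root}. Let $x\in\R^d$ and $v\in\cN$, and put $\theta_\tau=\theta+\tau xv^\top$, which lies in $\Theta$ for small real $\tau$. Since $v^\top R_k=0$, the process $\eps^\theta$ also solves \eqref{eq:rec} for $\theta_\tau$. So $\eps$, $R$, $\Sigma$ and $\ell$ do not depend on $\tau$, while $\bA$ becomes $\bA_\tau=\bA-\tau xa_v^\top$.

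For $y\in\R^d$, let $g_y=a_v^\top\bA^{-1}y$, which is a scalar function. For small $\tau$, uniformly on the unit circle,
\[
\bA_\tau^{-1}y=\bA^{-1}y+\sum_{j\ge1}\tau^j\,\bA^{-1}x\,g_x^{j-1}g_y .
\]
Let $c\in\R^K$. By \eqref{eq:grad}, the derivative of $\ell$ at $\theta_\tau$ in the direction $yc^\top$ is a power series in $\tau$. For $j\ge1$, the coefficient of $\tau^j$ is
\begin{equation}\label{eq:coef}
2\,\E\big[(x^\top\lambda_0)\;(g_x^{j-1}g_y)(\LL)\,c^\top R_0\big].
\end{equation}

If $\theta$ is a local minimizer, then so is $\theta_\tau$ for small $\tau$, since $\ell$ takes the same value there. Then \eqref{eq:coef} vanishes for all $j\ge1$. Suppose instead that the Hessian at $\theta$ is positive semidefinite. Its quadratic form vanishes at $xv^\top$, so $xv^\top$ lies in its kernel. Then \eqref{eq:coef} vanishes for $j=1$.

The expression \eqref{eq:coef} is a polynomial in $v$. If it vanishes on $\cN$, then it vanishes on $\cN_\CC$, and in particular at the eigenvector of Section~\ref{sec:pf-coprime}. By \eqref{eq:phi}, we obtain
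\[
(\alpha_1^\top x)^{j-1}(\alpha_1^\top y)\;x^\top\E\big[\lambda_0(\phi^j(\LL)R_0)^\top\big]c=0
\]
for all real $x,y,c$. Since $\alpha_1\ne0$, the first two factors are nonzero for a dense set of $(x,y)$. This proves \eqref{eq:flat}.
\end{proof}

Now let $\theta$ be a local minimizer that is not coprime. The function
\[
b(z)=\frac{z-\bar z_0}{1-z_0z}=-\bar z_0+(1-|z_0|^2)\phi(z)
\]
has modulus one on the unit circle, and $z=(b+\bar z_0)/(1+z_0b)$. Since $|z_0|<1$, every power $z^i$ with $i\ge0$ is thus a uniform limit, on the circle, of polynomials in $\phi$. Uniform convergence of transfer functions implies $L^2$ convergence of the filtered variables. So \eqref{eq:flat} gives $\lambda_0\perp R_{-i}$ for all $i\ge0$. Hence $\lambda_0\perp H_0$, and $\theta$ is exact by \eqref{eq:exact}. \qed

\subsection{Proof of Theorem~\ref{thm:main}\ref{m3}}\label{sec:pf-saddle}

Let $p=1$, and let $\theta$ be a root with a positive semidefinite Hessian. We must show that $\theta$ is exact. By Assertion~\ref{m1}, we may assume that it is not coprime. Here $\cT=\cS_0$ and $\nu=d+m(q-1)$. Since $q\ge p$, both \eqref{eq:u1} and \eqref{eq:u2} are available. By Proposition~\ref{prop:count}, it suffices to prove that $\dim J(\cS_0)\le\nu-\kappa$.

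Let $z_0$ be as in \eqref{eq:phi}. For a bounded sequence or a stationary process $Z$, write $\check Z_t=\sum_{j\ge0}z_0^jZ_{t+j}$. This transformation is injective, because $Z_t=\check Z_t-z_0\check Z_{t+1}$. We have $1/(1-z_0z)=1+z_0\phi(z)$ and $z/(1-z_0z)=\phi(z)$. So Lemma~\ref{lem:flat} shows that $\check\lambda_0$ and $\check\lambda_1$ are orthogonal to $\cS_0$. By \eqref{eq:adj},
\begin{equation}\label{eq:check}
\check\eps_0=\Sigma\,(\check\lambda_0-A_1^\top\check\lambda_1)\perp\cS_0 .
\end{equation}

Let $\zeta\in\cS_0$ and $u=J\zeta$. The complex sequence $\check u$ again solves \eqref{eq:u1} and \eqref{eq:u2}. Hence $\check u$, and with it $u$, is determined by the vector
\[
\chi(u)=(T\check u_0,\check u_{-1},\dots,\check u_{1-q})\in\CC^\nu .
\]
The same holds for complex linear combinations of such sequences $u$. So $\chi$ is injective on the complexification of $J(\cS_0)$.

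Let $v=(\alpha_1,\beta_1,\dots,\beta_q)\in\cN$. By \eqref{eq:null}, the relation $v^\top R_{t+1}=0$ reads
\[
\alpha_1^\top\eps_t=\alpha_1^\top TU_t-\sum_{j=2}^q\beta_j^\top U_{t+1-j}.
\]
Multiply by $z_0^t\zeta$, take expectations and sum over $t\ge0$. By \eqref{eq:check},
\[
\alpha_1^\top T\check u_0-\sum_{j=2}^q\beta_j^\top\check u_{1-j}=0 .
\]
This is a linear constraint on $\chi(u)$. Its coefficients determine $v$, because $\beta_1=-T^\top\alpha_1$. As $v$ ranges over $\cN$, we thus obtain $\kappa$ independent constraints, and $\dim J(\cS_0)\le\nu-\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}\label{sec:pf-dim}

\noindent\textbf{The case $d=1$.} We give a time-domain version of the argument of \cite{as}. Let $\theta$ be a root. Write $W=\bC_1/\bA_1$ in lowest terms, with $\bA_1(0)=1$. Let $p_1\le p$ and $q_1\le q$ be the degrees of $\bA_1$ and $\bC_1$, and let $k=\max(p+q_1,q+p_1)$.

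A variation $(\delta\bA,\delta\bC)$ of the parameter changes $W$, to first order, by
\[
\frac{\bA_1\,\delta\bC-\bC_1\,\delta\bA}{\bA\bA_1}.
\]
The numerator vanishes if and only if $(\delta\bA,\delta\bC)=(h\bA_1,h\bC_1)$ for a polynomial $h$ with $h(0)=0$. Such variations form a space of dimension $\min(p-p_1,q-q_1)=p+q-k$. So the numerator ranges over the whole span of $z,\dots,z^k$. Put $V=(\bA\bA_1)^{-1}(\LL)U$ and $c_j=\E[\eps_jV_0]$. Since $\theta$ is a root, $c_1=\dots=c_k=0$.

On the other hand, $(\bA_1\bC_\star)(\LL)\eps_j=(\bC_1\bA_\star)(\LL)\eps_j^\thv$, and both polynomials have degree at most $k$. For $j>k$, the right-hand side is orthogonal to $V_0$, so $c_j$ is a linear combination of $c_{j-1},\dots,c_{j-k}$. Hence $c_j=0$ for all $j\ge1$. Since $U=(\bA\bA_1)(\LL)V$, we conclude that $\eps_0\perp H_0$.

\smallskip
\noindent\textbf{The case $d\ge2$.} Let $\mathrm e_1,\mathrm e_2$ be the first two basis vectors of $\R^d$, and let $N=\mathrm e_1\mathrm e_2^\top$. Put $r=\min(p,q)$, $s=\max(p,q)$ and $c=1/5$. Let $c'=c$ if $q>p$, and $c'=0$ otherwise. Define
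\[
\Gamma(z)=\frac{c\,z^s}{1-c'z^s}\,(\mathrm e_2+z^r\mathrm e_1)\,\mathrm e_2^\top,\qquad
F(z)=I+\Gamma(z)+\Gamma(1/z)^\top=\sum_{j\in\Z}\gamma(j)z^j .
\]
On the unit circle $\|\Gamma\|\le\sqrt2/4<1/2$, so $F$ is positive definite there. Let $U$ be a centered stationary Gaussian process with $\E[U_jU_0^\top]=\gamma(j)$.

We first check that $U$ follows the model. Let $\bC_\star(z)=I-z^rN-c'z^s\mathrm e_2\mathrm e_2^\top$. This polynomial has degree at most $q$ and determinant $1-c'z^s$. Moreover,
\[
\bC_\star(z)\big(I+\Gamma(z)\big)=I-z^rN+(c-c')z^s\mathrm e_2\mathrm e_2^\top
\]
has degree at most $p$, and $\bC_\star(z)\Gamma(1/z)^\top$ contains no positive power of $z$. So $\bC_\star(z)F(z)\bC_\star(1/z)^\top$ contains no power of $z$ above $p$. Being Hermitian and positive definite on the circle, it is a positive definite trigonometric polynomial of degree at most $p$. By the matrix Fej\'er--Riesz theorem (see \cite{hannan70}), such a polynomial can be written as $\bA_\star(z)\Sigma_\star\bA_\star(1/z)^\top$. Here $\Sigma_\star$ is positive definite, $\bA_\star$ is a real polynomial of degree at most $p$ with $\bA_\star(0)=I$, and $\det\bA_\star\ne0$ on the closed unit disc. Thus $U$ is a causal and invertible ARMA process, and \ref{A1} and \ref{A2} hold.

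Now take $\bA(z)=\bC(z)=I+z^rN$. Since $N^2=0$, this defines a point of $\Theta$, and $\bA^{-1}=I-z^rN$. At this point $\eps=U$ and $\Sigma=I$, so that
\[
\lambda_0=U_0-N^\top U_r,\qquad \cS_0=\spn(U_{-1},\dots,U_{-s}).
\]
For $1\le j\le s+r$, the only nonzero autocovariances are $\gamma(s)=c\,\mathrm e_2\mathrm e_2^\top$ and $\gamma(s+r)=c\,\mathrm e_1\mathrm e_2^\top$. They satisfy $N^\top\gamma(s)=0$ and $N^\top\gamma(s+r)=\gamma(s)$. Hence
\[
\E[\lambda_0U_{-j}^\top]=\gamma(j)-N^\top\gamma(j+r)=0,\qquad1\le j\le s .
\]
By \eqref{eq:root}, this parameter is a root. It is not exact, because $\gamma(s)\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:mis}(ii)}\label{sec:pf-mis}

Let $\cI=\cS_p\cap H_0$, and let $\cI_{-1}=\cS_{p-1}\cap H_{-1}$ be the same space shifted back by one time unit. Since $\kappa=0$, we have $\dim\cI\ge K-pm=\nu$. By \eqref{eq:nest}, $\cI\subset\cS_t$ for $0\le t\le p$. In particular $\cI\subset\cT$. Also, by \eqref{eq:root}, $\cI$ is orthogonal to $\lambda_0,\dots,\lambda_p$, so \eqref{eq:adj} gives
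\begin{equation}\label{eq:epsI}
\eps_0\perp\cI .
\end{equation}
Let $\cZ'$ be the orthogonal complement of $\cI$ in $\cT$. The space $\cI_{-1}=\cT\cap H_{-1}$ has codimension at most $m$ in $\cT$, and it has the same dimension as $\cI$. So $\dim\cZ'\le m$.

\smallskip
\noindent\textbf{Step 1: $J$ is small on $\cZ'$.} Let $\zeta'\in\cZ'$ have unit norm. The space $\cI\oplus\R\zeta'$ has dimension greater than $\nu$, so its unit sphere meets the kernel of every operator of rank at most $\nu$. By compactness of this sphere, it contains a vector $\zeta=a\zeta'+\xi$, with $\xi\in\cI$, such that $\|J\zeta\|\le s_{\nu+1}$. By Lemma~\ref{lem:key},
\[
\big|\E[\tilde R_p\zeta]\big|^2\le\sum_{t\ge0}|\tilde\eps^\zeta_t|^2+\|J\zeta\|^2\le(1+w^2)\,s_{\nu+1}^2 .
\]
As $\xi\in\cS_p$, we can write $\xi=c^\top\tilde R_p$, and then $\sigma|c|\le\|\xi\|$. Since $\|\xi\|^2=\E[\xi\zeta]=c^\top\E[\tilde R_p\zeta]$, we get
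\[
\|\xi\|\le\sqrt{1+w^2}\;s_{\nu+1}/\sigma .
\]
Finally $\|\zeta'-a\zeta\|^2=1-a^2=\|\xi\|^2$. Therefore
\begin{equation}\label{eq:delta}
\|J\zeta'\|\le s_{\nu+1}+s_1\|\xi\|\le\delta:=\Big(1+\frac{s_1\sqrt{1+w^2}}\sigma\Big)s_{\nu+1}.
\end{equation}

\smallskip
\noindent\textbf{Step 2: a telescoping sum.} For a finite-dimensional subspace $\mathcal A$ of $L^2$, let $E_t(\mathcal A)=\sum_\zeta|\tilde\eps_t^\zeta|^2$, where $\zeta$ runs over an orthonormal basis of $\mathcal A$. This is the squared norm of the projection of $\tilde\eps_t$ onto $\mathcal A$. The entries of $\tilde\eps_{-1}$ are orthonormal and belong to $\cT$. By \eqref{eq:epsI}, they are orthogonal to $\cI_{-1}\subset\cT$. Hence
\[
E_t(\cI_{-1})+\big\|\E[\tilde\eps_t\tilde\eps_{-1}^\top]\big\|_F^2\le E_t(\cT)=E_t(\cI)+E_t(\cZ').
\]
By stationarity $E_t(\cI_{-1})=E_{t+1}(\cI)$, and $E_0(\cI)=0$ by \eqref{eq:epsI}. Sum over $0\le t\le n$ and let $n\to\infty$. With Lemma~\ref{lem:key} and \eqref{eq:delta}, this gives
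\[
\sum_{j\ge1}\big\|\E[\tilde\eps_j\tilde\eps_0^\top]\big\|_F^2\le\sum_{t\ge0}E_t(\cZ')\le m\,w^2\delta^2 ,
\]
which is \eqref{eq:mis}. \qed

\subsection{Proof of Proposition~\ref{prop:order}}\label{sec:pf-order}

Let $(e_k)$ be independent standard normal variables, and let $Z$ be the stationary solution of $Z_k=-Z_{k-1}-0.9Z_{k-2}+e_k$. Put $X_k=Z_{k-1}/2$ and $Y_k=U_k=X_k+e_k$. Then
\[
X_k=-1.5X_{k-1}-0.9X_{k-2}+0.5\,U_{k-1}.
\]
For every $p\ge2$, this is a model of order $(p,1)$ satisfying \ref{L1}, \ref{L2} and \ref{C}. The spectral density of $U$ is bounded above and away from zero. The Yule--Walker equations give $\E[Z_1Z_0]=-1/0.261<-2$, so that
\[
\E[U_1U_0]=\tfrac12+\tfrac14\E[Z_1Z_0]<0 .
\]

Let $\mathcal D$ be the bounded open set of $a=(A_1,\dots,A_p)\in\R^p$ for which $\bA$ has no zero in the closed unit disc. For $a\in\mathcal D$, put
\[
V^a=\bA^{-1}(\LL)U_{-1},\qquad \rho(a)=\frac{\E[U_0V^a]}{\|V^a\|}.
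\]
For fixed $a$, the minimum of $\exp\mathcal L$ over $(\omega,B_1)$ is $\E[U_0^2]-\rho(a)^2$. It is attained at $\omega=0$ and $B_1=\rho(a)/\|V^a\|$. The function $\rho$ is continuous, and $\rho(0)<0$.

We claim that $\rho(a)\to0$ when $a$ tends to a boundary point $\bar a$ of $\mathcal D$. By the bounds on the spectral density, $|\rho(a)|$ is at most a constant times $\|1/\bA\|_1/\|1/\bA\|_2$, where the norms are taken on the unit circle. The limiting polynomial has at least one zero on the circle, so $\|1/\bA\|_2\to\infty$ by Fatou's lemma. Let $O$ be a neighborhood, in the circle, of its finitely many zeros. Outside $O$, the function $1/\bA$ stays bounded as $a\to\bar a$. By the Cauchy--Schwarz inequality, the upper limit of $\|1/\bA\|_1/\|1/\bA\|_2$ is then at most the square root of the measure of $O$. This measure can be made arbitrarily small, which proves the claim.

Hence $\rho$ attains a negative minimum at some $a^\circ\in\mathcal D$, and $\rho^2$ has a local maximum there. So $(0,a^\circ,\rho(a^\circ)/\|V^{a^\circ}\|)$ is a local minimizer of $\mathcal L$. Its coefficient $B_1$ is negative, hence nonzero, so it satisfies \ref{C}. A global minimizer must reproduce the true predictor, in which $U_{-1}$ has the coefficient $1/2$. This local minimizer is therefore not global. \qed

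\end{document}
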